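# Sharp Stability Thresholds for Fuzzy Mode-Seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy mode-seeking assigns to a point the probabilities that a diffusion at temperature $\beta$, driven by the gradient of the log-density, first hits each cluster core. It was introduced to stabilize the boundaries between clusters. We determine how much stability it provides when the log-density is only known up to a uniform error $\varepsilon$, with no control on derivatives. At low temperature, such an error can turn the trajectories away from the gradient by an angle of exactly $2\arctan\tanh^2(\varepsilon/\beta)$, which identifies the points that it can move to another cluster. In particular, entire basins of attraction are stable precisely when $\beta\gg\varepsilon$. The memberships on the interfaces have a different threshold: they are stable precisely when $\beta\gg\varepsilon^{4/5}$. At $\beta=\varepsilon^{2/3}$, the boundaries are located to within $O(\varepsilon^{2/3}\log(1/\varepsilon))$. Finally, we prove a dimension-free stability inequality for the random walk on any finite graph.

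## 1 Introduction

A density is never known exactly, so the features of a clustering can only be interpreted if they survive small errors. In mode-seeking, the clusters are the basins of attraction of the gradient flow. Chazal et al. [8] showed that the number of prominent modes and the upper part of each basin are stable under uniformly small perturbations. The rest of a basin is not, since a uniformly small perturbation can change the gradient completely. Guarantees for gradient lines [2] and for cluster boundaries [9] therefore assume control of the derivatives of the error.

Bonis and Oudot [5] proposed to gain stability by replacing the gradient flow with the diffusion
$$dY_t=\frac1\beta\nabla\log f(Y_t)\,dt+dB_t, \tag{1}$$
stopped on regions of high density called cluster cores. They proved that a random walk on the data approximates its hitting probabilities at a fixed temperature $\beta$, again assuming that the gradient is well estimated. In their experiments the estimation noise reappears when $\beta$ is too low, and they left the choice of $\beta$ as their main open question.

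In this work we prove that the method is stable under arbitrary uniformly small perturbations, and we find the exact temperatures at which this stability is lost.

Earlier results on perturbed diffusions do not answer this question. Bounds on hitting probabilities in terms of the error on the score, such as [7], need gradients. Zhang, Liang and Charikar [20] allow uniform perturbations, but they bound the time needed to reach a target and do not determine which target is reached. For perturbations of the order of the temperature, the effective drift is known when the perturbation is periodic or statistically homogeneous [11, 12, 21]. Here the perturbation has no structure, and it may oscillate at every scale.

Our lower bounds use classical tools from homogenization: laminates, the product construction of Marino and Spagnolo [16], and changes of variables. The main task is to show that no other perturbation does worse. For the angle, we use a pointwise inequality in the spirit of Tartar's translation method (see [1]), applied to the logarithm of the occupation density. For the exponent $4/5$ and for graphs, we use entropy estimates of Nash–Moser type. Related uses of entropy appear in [3, 4], and a related decomposition of electrical flows appears in [18].

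## 2 The Algorithm

Let $d\ge2$, let $f>0$ be a smooth Morse density on $\mathbb R^d$ tending to $0$ at infinity, and put $V=\log f$. Given a threshold $\tau>0$ and local maxima $v_1,\dots,v_K$, the *core* $\mathcal C_i$ is the component of $\{V\ge V(v_i)-\tau/2\}$ containing $v_i$. We assume that:

- the cores are disjoint, $v_i$ maximizes $f$ on $\mathcal C_i$, and $\nabla f\ne0$ on $\partial\mathcal C_i$;
- every local maximum of $f$ lies in a core.

If $f$ has finitely many local maxima and all are selected, both conditions hold for small $\tau$. The *basin* of $\mathcal C_i$ is the open set of points whose gradient line enters $\mathcal C_i$.

Let $\mathcal G_\varepsilon$ be the set of smooth positive functions $g$ with
$$\|\log g-\log f\|_\infty\le\varepsilon .$$
Such a $g$ may be a corrupted density or an estimate of $f$, and it may have any number of spurious modes. Its normalization plays no role.

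The $i$-th core of $g$ is defined as above, with $g$ in place of $f$ and a maximizer of $g$ on $\mathcal C_i$ in place of $v_i$. The membership $\mu_i^g(x)$ is the probability that the diffusion (1) for $g$, started at $x$, hits this core before the other cores of $g$. These are the continuum memberships of [5].

On a sample, the diffusion is replaced by a walk on a neighborhood graph, which moves from $y$ to a neighbor $z$ with probability proportional to a weight $w(z)$. The drift in (1) corresponds to $w=\hat f^{(1-\beta)/\beta}$, where $\hat f$ is a density estimator. For any positive weight and any undirected graph, this is the walk with conductances $w(y)w(z)$.

## 3 Temperature selection

For small $\beta$, the theorems of Section 4 give the following picture.

| Temperature | What survives every perturbation of size $\varepsilon$ |
|---|---|
| $\beta=\varepsilon/\kappa$ | an explicit part of each basin, which shrinks as $\kappa$ grows |
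| $\varepsilon\ll\beta\lesssim\varepsilon^{4/5}$ | all basins, but not the memberships on the interfaces |
| $\beta\gg\varepsilon^{4/5}$ | all memberships, uniformly on compact sets |
| $\beta=\varepsilon^{2/3}$ | also the position of the interfaces, to within $O(\varepsilon^{2/3}\log(1/\varepsilon))$ |

Thus a temperature just high enough to correct the hard clustering is still too low to give reliable memberships between clusters.

## 4 Stability guarantees

For $0\le\theta<\pi/2$, a *$\theta$-curve* is a regular piecewise $C^1$ curve that avoids the critical points of $f$ and whose tangent makes an angle at most $\theta$ with $\nabla f$. Let $\Theta_j(x)$ be the infimum of the $\theta$ for which a $\theta$-curve joins $x$ to $\mathcal C_j$. If there is none, put $\Theta_j(x)=\pi/2$.

**Theorem 1.** *Let $x$ be a non-critical point outside the cores, let $\kappa\ge0$, and put*
$$\theta(\kappa)=2\arctan(\tanh^2\kappa).$$
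*As $\beta\to0$:*

*(a) if $\theta(\kappa)<\Theta_j(x)$, then $\sup_{g\in\mathcal G_{\kappa\beta}}\mu_j^g(x)=O(\beta\log(1/\beta))$;*

*(b) if $\theta(\kappa)>\Theta_j(x)$, then $\sup_{g\in\mathcal G_{\kappa\beta}}\mu_j^g(x)\to1$.*

Suppose $x$ is in the basin of $\mathcal C_i$. By Gronwall's lemma, a $\theta$-curve from $x$ with small $\theta$ follows the gradient line into $\mathcal C_i$, and it cannot leave. So $\Theta_j(x)>0$ for $j\neq i$. The memberships sum to $1-o(1)$ by Lemma 6, hence $\mu_i^g(x)\to1$ whenever $\varepsilon=o(\beta)$.

Conversely, let $y$ be a non-critical point on the common boundary of the basins of $\mathcal C_i$ and $\mathcal C_j$. Every point near $y$ is joined to the basin of $\mathcal C_j$ by a short segment almost parallel to $\nabla f$. So for every $\kappa>0$, an open set of points can be misassigned.

We turn to the interfaces. A *pass* is a critical point outside the cores where the Hessian has exactly one positive eigenvalue and whose two ascending gradient lines enter different cores. For a compact set $U$, let
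$$S(\varepsilon,\beta)=\sup_{g\in\mathcal G_\varepsilon}\ \max_i\ \sup_{x\in U}|\mu_i^g(x)-\mu_i^f(x)|.$$

**Theorem 2.** *There are $c,C>0$ such that, for small $\beta$ and $\beta^2\le\varepsilon\le\beta$,*
$$S(\varepsilon,\beta)\le C\Big(\frac{\varepsilon^2}{\beta^{5/2}}+\frac\varepsilon\beta\log\frac1\beta\Big).$$
*If the interior of $U$ contains a pass, then also*
$$S(\varepsilon,\beta)\ge c\min\Big(1,\frac{\varepsilon^2}{\beta^{5/2}}\Big).$$
*In that case, as $\varepsilon,\beta\to0$, we have $S(\varepsilon,\beta)\to0$ if and only if $\varepsilon=o(\beta^{5/4})$.*

Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.** *Suppose the gradient line from $x$ converges to a pass between $\mathcal C_i$ and $\mathcal C_j$. On a neighborhood $N_0$ of $x$ there is a smooth function $s$ with $\nabla s\neq0$, positive on the basin of $\mathcal C_i$ and negative on that of $\mathcal C_j$, with the following property. For small $\beta$, $\beta^2\le\varepsilon\le\beta$ and $g\in\mathcal G_\varepsilon$,*
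$$\sup_{N_0}\big|\mu_i^g-\Phi(s/\sqrt\beta)\big|\le C\Big(\frac{\varepsilon^2}{\beta^{5/2}}+\Big(\sqrt\beta+\frac\varepsilon\beta\Big)\log\frac1\beta\Big).$$
*In particular, for $\beta=\varepsilon^{2/3}$, every point of $N_0$ with $|s|\ge C\varepsilon^{2/3}\log(1/\varepsilon)$ has membership greater than $1/2$ in its true cluster.*

The last result requires no geometry and no sampling model. Consider a finite connected graph with conductances $c_e>0$, disjoint cores, and a vertex $x$ outside them. Let $R$ be the effective resistance between $x$ and the union of the cores, and let $c_\partial$ be the total conductance of the edges leaving this union.

**Theorem 4.** *Let $\mu$ and $\mu'$ be the hitting probabilities of the cores for conductances $c$ and $c'$, with $|\log(c'_e/c_e)|\le\eta$ on every edge. Then*
$$\sum_i|\mu_i'(x)-\mu_i(x)|\le\eta\sqrt{1+\eta+\tfrac12\log(Rc_\partial)} .$$

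For the walk of Section 2 on $n$ points with $\beta\le1$, let $\Gamma$ be the oscillation of $\log\hat f$. Then $Rc_\partial\le n^3e^{2\Gamma/\beta}$. With the cores fixed, a uniform error $\varepsilon$ on $\log\hat f$ changes each membership vector, in $\ell^1$, by at most
$$\frac{2\varepsilon}\beta\sqrt{1+\frac32\log n+\frac{\Gamma+2\varepsilon}\beta}.$$
By comparison, the entrywise bound of O'Cinneide [17] for general Markov chains is of order $n\eta$. See [19] for refinements of that bound, and [15, Section 7.4] for recent work on relative conductance errors.

## 5 Examples

### 5.1 Thin stripes

Let $\log g-\log f$ alternate between $\pm\varepsilon$ on very thin slabs with unit normal $\nu$. Put $\gamma=\cosh(2\varepsilon/\beta)$. As Lemma 8 makes precise, the drift $\nabla V$ is then effectively replaced by $A_\nu\nabla V$, where
$$A_\nu=\gamma\,\mathrm{Id}-(\gamma-\gamma^{-1})\,\nu\otimes\nu .$$
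If $\nu$ makes an angle $\vartheta$ with a unit vector $n$, then $A_\nu$ turns $n$ away from $\nu$ by
$$\arctan(\gamma^2\tan\vartheta)-\vartheta. \tag{2}$$
For $\gamma>1$, this smooth odd function has positive derivative while $|\tan\vartheta|<1/\gamma$. At $\tan\vartheta=1/\gamma$ it reaches the value $\theta$ given by
$$\tan(\pi/4+\theta/2)=\gamma,\qquad\text{that is,}\qquad\theta=\theta(\varepsilon/\beta). \tag{3}$$

This also suggests the exponent in Theorem 2. A deflection of order $\varepsilon^2/\beta^2$ should become visible when it exceeds the width $\sqrt\beta$ of an interface.

### 5.2 A binary tree

The square root of the logarithm in Theorem 4 is necessary. Following a construction familiar from mixing times [10], take a binary tree of odd depth $m$ with unit conductances and root $x$, so that $Rc_\partial\le2^m$. Split the leaves into two cores according to the majority of left and right turns.

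Now give conductance $e^\eta$ to the left edges and $e^{-\eta}$ to the right edges. By induction, every subtree has resistance $r\le1$. The turns leading to the first leaf hit are independent, and each is a left turn with probability
$$\frac{e^\eta+r}{2\cosh\eta+2r}\ge\frac12+\frac12\tanh\frac\eta2 .$$
The memberships of the root therefore change by at least $c\min(1,\eta\sqrt m)$.

## 6 Proofs

### 6.1 Background and notation

Until Section 6.8, $\beta$ is small and $\eta=2\varepsilon/\beta$ is bounded. The constants $c,C>0$ may depend on the fixed data and on the bound on $\eta$, but never on $\beta$ or $g$. Put $\ell=\log(1/\beta)$ and
$$a=e^{2(V-\max V)/\beta},\qquad b=\frac2\beta\nabla V,\qquad \sigma=(g/f)^{2/\beta}\in[e^{-\eta},e^\eta],\qquad L=\nabla V\cdot\nabla+\frac\beta2\Delta .$$
Hitting probabilities for $g$ solve $\operatorname{div}(a\sigma\nabla u)=0$.

On a ball of radius $4\beta$, the coefficient $a\sigma$ varies by a bounded factor. The De Giorgi–Nash–Moser estimates [14, Chapter 8] thus hold there with uniform constants. For concentric balls, nonnegative subsolutions satisfy
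$$\sup_{B_\beta}u\le C\beta^{-d/2}\|u\|_{L^2(B_{4\beta})}. \tag{4}$$
Nonnegative solutions in $B_{4\beta}$ satisfy, for some $\alpha\in(0,1]$ and all $y,y'\in B_\beta$,
$$\sup_{B_\beta}u\le C\inf_{B_\beta}u,\qquad\int_{B_\beta}|\nabla u|\le\frac C\beta\int_{B_\beta}u,\qquad|u(y)-u(y')|\le C\frac{|y-y'|^\alpha}{\beta^\alpha}\sup_{B_{4\beta}}u. \tag{5}$$

Let $t_i=V(v_i)-\tau/2$, and let $\mathcal C_i^r$ be the component of $\{V\ge t_i-r\}$ containing $v_i$. Fix $\delta\in(0,\tau/4)$ so small that the sets $\mathcal C_i^{4\delta}$ are disjoint and each $\mathcal C_i^{4\delta}\setminus\operatorname{int}\mathcal C_i^{-\delta}$ is a collar of $\partial\mathcal C_i$ without critical points. For $\varepsilon\le\delta/2$, the $i$-th core of $g$ lies between $\mathcal C_i^{-\delta}$ and $\mathcal C_i^\delta$.

In Theorems 1 and 3, take for $U$ a closed ball around $x$. Fix a regular value $t_0$ such that $V\ge t_0+3$ on $U$ and on all the $\mathcal C_i^{4\delta}$, and put
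$$\Lambda=\{V\ge t_0\},\qquad\Omega=\{V>t_0\}\setminus\textstyle\bigcup_i\mathcal C_i .$$
The set $\Omega$ is smooth and bounded. Let $u_i^\sigma$ solve $\operatorname{div}(a\sigma\nabla u)=0$ in $\Omega$, with value $1$ on $\mathcal C_i$ and $0$ on the other cores and on $\partial\Lambda$. We use the same notation when $\sigma$ is replaced by a matrix field.

### 6.2 Reduction to a bounded domain

**Lemma 5.** *There is a smooth function $H$ on $\overline\Omega$ such that*
$$LH\ge c,\qquad|H|+|\nabla V\cdot\nabla H|\le C\ell,\qquad|\nabla H|^2\le C/\beta .$$
*Moreover, every $\varphi\in H_0^1(\Omega)$ satisfies*
$$\int a\,(\beta^{-1}+|b|^2)\,\varphi^2\le C\int a|\nabla\varphi|^2. \tag{6}$$

*Proof.* A critical point $z\in\Omega$ is not a local maximum, so its Hessian has a positive eigenvalue. The stable manifold theorem gives smooth coordinates $(y_+,y_-)$ at $z$, tangent to an orthonormal eigenbasis, in which the stable and unstable manifolds of the gradient flow are $\{y_+=0\}$ and $\{y_-=0\}$. Near $z$, the function $q=q_z=|y_+|^2$ satisfies
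$$cq\le\nabla V\cdot\nabla q\le Cq,\qquad|\nabla q|^2\le Cq,\qquad\Delta q\ge c-Cq. \tag{7}$$
For a large constant $M$ and small $\beta$, it follows that
$$L\log(q+M\beta)\ge\frac{cq+\frac\beta2(c-Cq)-Cq/M}{q+M\beta}\ge c'>0. \tag{8}$$

Take cutoffs $\chi_z$ with small disjoint supports, equal to $1$ on a ball around $z$, and set
$$H=M'\ell\,V+\sum_z\chi_z\log(q_z+M\beta).$$
On these balls $LV\ge-C\beta$, so $LH\ge c'-CM'\beta\ell$. Elsewhere $LV\ge c$, and the sum contributes at least $-C\ell$ to $LH$. A large constant $M'$ therefore gives $LH\ge c$. The other bounds on $H$ follow from (7).

For any smooth $h$, integration by parts gives
$$\beta^{-1}\int a\varphi^2Lh=-\int a\varphi\,\nabla\varphi\cdot\nabla h .$$
Taking $h=H$ and using Cauchy–Schwarz bounds the first term of (6). Taking $h=V$, for which $LV\ge|\nabla V|^2-C\beta$, then bounds the second. ∎

**Lemma 6.** *On $U$ we have $|\mu_i^g-u_i^\sigma|\le e^{-c/\beta}$ and $\sum_i\mu_i^g\ge1-e^{-c/\beta}$. On $\mathcal C_k^\delta$, both $\mu_i^g$ and $u_i^\sigma$ are within $e^{-c/\beta}$ of $\mathbf 1_{i=k}$.*

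*Proof.* It suffices to show that two events are exponentially unlikely:

1. starting from $U$, the diffusion reaches $\partial\Lambda$ before $\bigcup_k\mathcal C_k$;
2. starting from $\mathcal C_k^\delta$, it leaves $\mathcal C_k^{4\delta}$ before entering $\mathcal C_k^{-\delta}$.

Indeed, by the strong Markov property, the first set $\mathcal C_k^\delta$ visited then determines both the first core of $f$ and the first core of $g$ visited, up to an exponentially small probability.

Let $u$ be the probability of the first event. Fix a smooth $\chi$ equal to $1$ near $\partial\Lambda$ and to $0$ on $\{V\ge t_0+1\}$. The Dirichlet principle gives $\int a|\nabla u|^2\le C\int a|\nabla\chi|^2$. Applying (6) to $u-\chi$ yields
$$\int_{\{V\ge t_0+2\}}u^2\le Ce^{-2/\beta}.$$
Since $u$, extended by zero to the cores, is a subsolution, (4) gives the claim.

Now let $u$ be the probability of the second event. Compare its energy with that of a fixed function that equals $1$ on $\partial\mathcal C_k^{4\delta}$ and vanishes on $\mathcal C_k^{3\delta}$. This gives
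$$\int_{\mathcal C_k^{2\delta}}|\nabla u|^2\le Ce^{-2\delta/\beta}.$$
The set $\mathcal C_k^{2\delta}$ is connected and $u=0$ on $\mathcal C_k^{-\delta}$. We conclude by the Poincaré inequality and (4). ∎

### 6.3 The occupation density

Fix $x\in U\cap\Omega$ at distance at least $c$ from $\partial\Omega$. Let $\rho$ be a smooth probability density supported in $B(x,\beta^{1+1/\alpha})$, with $\|\rho\|_\infty\le\beta^{-C}$. On the component of $\Omega$ containing $x$, over which we now integrate, solve
$$-\operatorname{div}(a\sigma\nabla G)=\rho,\qquad G=0\text{ on the boundary}.$$
Define the occupation density and the current by
$$p=aG>0,\qquad J=-a\sigma\nabla G=\sigma(pb-\nabla p).$$

Since $\operatorname{div}J=\rho$, the outward flux of $J$ is a probability measure $\omega$ on $\partial\Omega$. For every smooth $F$,
$$\int F\,d\omega-\int F\rho=\int J\cdot\nabla F. \tag{9}$$
The right side vanishes for $F=u_i^\sigma$. By the Hölder estimate in (5),
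$$u_i^\sigma(x)=\omega(\partial\mathcal C_i)+O(\beta). \tag{10}$$

**Lemma 7.** *We have $\int p|b|^2\le C/\beta$.*

*Proof.* By the Poincaré inequality,
$$e^{-C/\beta}\|G\|_2^2\le\int a\sigma|\nabla G|^2=\int\rho G\le\|\rho\|_2\|G\|_2,$$
so $\int\rho G\le e^{C/\beta}$. Testing the equation with $\log(1+G/\beta)$ and using Jensen's inequality gives
$$\int a\sigma\frac{|\nabla G|^2}{G+\beta}=\int\rho\log(1+G/\beta)\le\frac C\beta .$$
Apply (6) to $\varphi=\sqrt{G+\beta}-\sqrt\beta$, and use $G\le2\varphi^2+\beta$ and $a\le1$. ∎

### 6.4 Laminates

Let $\mathcal A_\eta$ be the set of symmetric matrices whose eigenvalues can be written
$$\lambda_k=\frac{e^{\eta_0}\prod_{l=1}^d\cosh\eta_l}{\cosh^2\eta_k}\quad(1\le k\le d),\qquad|\eta_0|+|\eta_1|+\dots+|\eta_d|\le\eta .$$
Taking $\eta_1=\eta$ shows that $\mathcal A_\eta$ contains the matrices $A_\nu$ of Section 5.1.

It also contains every symmetric $A$ with $|A-\mathrm{Id}|\le c\eta^2$, for small enough $c$. To see this, choose $\cosh^2\eta_k=\max_l\lambda_l/\lambda_k$ and solve for $\eta_0$. All the resulting $\eta_k$ are $O(|A-\mathrm{Id}|^{1/2})$.

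**Lemma 8.** *Fix $\beta$ and a continuous field $A:\overline\Omega\to\mathcal A_\eta$. There are smooth $\sigma_m:\mathbb R^d\to[e^{-\eta},e^\eta]$ such that $u_i^{\sigma_m}\to u_i^A$ locally uniformly in $\Omega$. Consequently,*
$$\sup_{g\in\mathcal G_\varepsilon}\mu_i^g\ge u_i^A-e^{-c/\beta}\quad\text{on }U\cap\Omega .$$

*Proof.* We use the following facts on G-convergence of symmetric coefficient fields with fixed ellipticity bounds [1, Chapter 1]:

- it is metrizable and local, and it is implied by almost everywhere convergence;
- it implies weak $H^1$ convergence of the solutions of any Dirichlet problem;
- if $\sigma$ is periodic and $a$ is continuous, then $a(y)\sigma(my)$ G-converges to $a(y)\sigma^*$, where $\sigma^*$ is the homogenized matrix.

Suppose first that $A$ is constant, and work in an eigenbasis. Let $\varsigma$ be a square wave with values $\pm1$ and mean zero. As in [16], take
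$$\sigma(y)=\exp\Big(\eta_0+\sum_k\eta_k\varsigma(y_k)\Big).$$
The field $e^{-\eta_k\varsigma(y_k)}e_k/\cosh\eta_k$ is a gradient with mean $e_k$. Its product with $\sigma$ is divergence-free with mean $\lambda_ke_k$. Hence $\sigma^*=A$.

In general, approximate $A$ by piecewise constant fields, use this construction on each piece, mollify, and take a diagonal sequence. The convergence is locally uniform by (5). Finally, $f\sigma_m^{\beta/2}\in\mathcal G_\varepsilon$, so Lemma 6 applies. ∎

### 6.5 Proof of Theorem 1

Here $\eta=2\kappa$, $\gamma=\cosh\eta$ and $\theta=\theta(\kappa)$.

**Part (b).** For some $\theta_1<\theta$, a $\theta_1$-curve joins $x$ to $\mathcal C_j$. Extend it slightly into the core and smooth it, keeping its angle below $\theta$. It avoids the other cores, which it could not leave. Parametrize it as $y(t)$ with $V(y(t))=t$.

By (2) and (3), the map $\nu\mapsto A_\nu n/|A_\nu n|$ is a diffeomorphism from an open spherical cap around $n$ onto the directions at angle less than $\theta$ from $n$. So there is a smooth $\nu(t)$ such that $A_{\nu(t)}\nabla V(y(t))$ is a positive multiple of $y'(t)$. Extend $\nu$ smoothly to $\mathbb R$ and put $A=A_{\nu(V)}$.

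The function $u_j^A$ is a hitting probability for the diffusion with generator $A\nabla V\cdot\nabla+\frac\beta2\operatorname{div}(A\nabla\,\cdot)$. Since $A$ is smooth and independent of $\beta$, this diffusion converges on bounded time intervals to the flow of $A\nabla V$. That flow follows the curve into $\mathcal C_j$. Thus $u_j^A(x)\to1$, and Lemma 8 proves (b).

**Part (a).** We need a barrier and a pointwise inequality.

**Lemma 9.** *If $\theta<\Theta_j(x)$, there is a smooth $\psi:\overline\Omega\to[0,1]$, independent of $\beta$, such that:*

- *$\psi=0$ near $x$, and $\psi=1$ near $\mathcal C_j$;*
- *$\nabla\psi=0$ near $\partial\Omega$ and near the critical points;*
- *wherever $\nabla\psi\ne0$, it makes an angle at least $\pi/2+\theta$ with $\nabla V$.*

*Proof.* Choose $\theta_1>\theta$ and $\iota>0$ with $\theta_1+2\iota<\Theta_j(x)$. Let $\mathcal Z$ consist of $x$ and the critical points in $\Omega$. A *broken curve* is a finite concatenation of two kinds of pieces: $\theta'$-curves with $\theta'<\theta_1$, and jumps within one of the open balls $B(z,r)$, $z\in\mathcal Z$. Let $E_0$ be the open set of endpoints of broken curves starting at $x$.

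By cutting out loops, we may assume that a broken curve has at most one jump in each ball, and that a jump near $x$ occurs at the start. In particular, $V\ge V(x)-Cr$ on $E_0$.

We claim that $E_0$ misses $\mathcal C_j^\delta$ when $r$ is small. Otherwise, after following the gradient flow, a broken curve reaches $\mathcal C_j$. We will remove its jumps by a shadowing argument.

Fix $r_0$, independent of $r$, such that the balls $B(z,2r_0)$ are disjoint and contained in $\Omega$. The initial jump is removed by a perturbation of size $O(r)$ in $C^1$ of the first part of the curve, inside $B(x,r_0)$.

Consider a jump at a critical point, taken as the origin, with Hessian $D$. We may choose $r_0$ so that $\nabla V(y)$ and $Dy$ make an angle at most $\iota$ for $0<|y|<2r_0$. Take the part of the curve between its last visit to $\{|y|=r_0\}$ before the jump and its first visit after. Parametrize it on $[-T_1,T_2]$ with $|y'|=|Dy|$ and the jump at time $0$. For small $r$ we have $T_1,T_2\ge2$. Away from time $0$,
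$$y'=O(t)Dy, \tag{11}$$
where $O(t)$ is a piecewise continuous plane rotation of angle at most $\theta_1+\iota<\pi/2$.

Let $w$ solve (11) on each side of $0$, with $w(-T_1)$ in the positive spectral subspace of $D$ and $w(T_2)$ in the negative one. Write $[w]$ for its jump at $0$. The quantity $w\cdot Dw$ has derivative at least $c|w|^2$. It is nonnegative at $-T_1$ and nonpositive at $T_2$. Using also $|w'|\le C|w|$, we obtain
$$\sup|w|^2\le C\int|w|^2\le C\big((w\cdot Dw)(0-)-(w\cdot Dw)(0+)\big)\le C\,|[w]|\sup|w| .$$
Thus $w\mapsto[w]$ is injective on a space of dimension $d$, hence surjective. Choose $w$ with $[w]=-[y]$. Then $\sup|w|\le Cr$.

Replace $y$ by $y+\chi w$, where the cutoff $\chi$ vanishes at both endpoints and equals $1$ on $[-T_1+1,T_2-1]$. The new curve is continuous. On the two end intervals $|y|\ge c$, and the change is $O(r)$ in $C^1$. On the middle interval it is a nonzero solution of (11), so it avoids the origin. After treating every jump, we have a $(\theta_1+2\iota)$-curve from $x$ to $\mathcal C_j$. This contradiction proves the claim.

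Let $E=E_0\cup\bigcup_{i\ne j}\operatorname{int}\mathcal C_i^\delta$. This set contains or misses each ball $B(z,r)$, it stays away from $\partial\Lambda$ and $\mathcal C_j$, and no $\theta'$-curve with $\theta'<\theta_1$ leaves it. Let $\psi$ be a mollification of $1-\mathbf 1_E$ at a sufficiently small scale. The first two properties are immediate.

For the third, let $y\in\Omega$ be at distance at least $r/2$ from the critical points, and let $v$ make an angle at most $\theta$ with $\nabla V(y)$. In a neighborhood of $y$ of fixed size, $\mathbf 1_E$ is nondecreasing in the direction $v$. Hence $\nabla\psi(y)\cdot v\le0$ for all such $v$, as required. ∎

**Lemma 10.** *Let $n$ be a unit vector, and let $\xi\neq0$ make an angle at least $\pi/2+\theta$ with $n$. Put $\zeta=(|\xi|n-\xi)/\gamma$. For all $e\in\mathbb R^d$ and all $\sigma>0$ with $|\log\sigma|\le\eta$,*
$$\sigma\, e\cdot\xi\le|\xi|\,\sigma\, e\cdot(e-n)-\zeta\cdot(e-n).$$

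*Proof.* Put $m=|\xi|n+\xi$. The angle condition and (3) give $|m|\le|\zeta|$. Also $m+\gamma\zeta=2|\xi|n$. The right side minus the left side equals
$$\sigma|\xi||e|^2-e\cdot(\sigma m+\zeta)+\zeta\cdot n\ \ge\ \zeta\cdot n-\frac{|\sigma m+\zeta|^2}{4\sigma|\xi|}.$$
This is nonnegative because
$$\frac{|\sigma m+\zeta|^2}\sigma\le2m\cdot\zeta+(\sigma+\sigma^{-1})|\zeta|^2\le2\zeta\cdot(m+\gamma\zeta)=4|\xi|\,\zeta\cdot n.\qquad∎$$

Apply Lemma 10 with $n=b/|b|$, $\xi=\nabla\psi$ and $e=n-\nabla\log p/|b|$, so that $J=\sigma p|b|e$. Multiplying by $p|b|$ gives
$$J\cdot\nabla\psi\le-\lambda\,J\cdot\nabla\log p+\zeta\cdot\nabla p,\qquad\lambda=\frac{\beta|\nabla\psi|}{2|\nabla V|}.$$

The multipliers $\lambda$ and $\zeta$ do not depend on $\sigma$, and their Lipschitz constants are $O(\beta)$ and $O(1)$. They are supported in the fixed compact set $W=\operatorname{supp}\nabla\psi$, near which $\operatorname{div}J=0$. So we can integrate by parts without differentiating $\sigma$. By (9),
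$$\omega(\partial\mathcal C_j)\le\int J\cdot\nabla\psi\le C\beta\int_W|J||\log p|+C\int_Wp. \tag{12}$$

On a fixed neighborhood $W'$ of $W$ we have $|b|\ge c/\beta$, so Lemma 7 gives $\int_{W'}p\le C\beta$. Cover $W$ by balls $B$ of radius $\beta$ with bounded overlap. By (5) applied to $G$, on each ball $p$ is comparable to its average, which is at most $C\beta^{1-d}$, and $\beta\int_B|J|\le C\int_Bp$.

For $0<t\le C\beta^{1-d}$ we have $t(1+|\log t|)\le C\ell(t+\beta)$. Summing over the balls bounds the right side of (12) by $C\beta\ell$. With (10) and Lemma 6, this proves (a). ∎

### 6.6 The unperturbed memberships

Modify $V$ outside a neighborhood of $\Lambda$ so that all its derivatives are bounded. Let $\bar\mu_i$ be the probability that the diffusion with generator $L$ hits $\mathcal C_i$ before the other cores. The proof of Lemma 6 only involves paths inside $\Lambda$, so its conclusions hold for $\bar\mu_i$, with $\sigma=1$.

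**Lemma 11.** *There is a smooth $F:\mathbb R^d\to[0,1]$, equal to $\mathbf 1_{i=k}$ on each $\mathcal C_k$, such that*
$$|F-\bar\mu_i|+|LF|\le e^{-c/\beta},\qquad|\nabla F|^2\le C/\beta,\qquad|\nabla V\cdot\nabla F|\le C .$$

*Proof.* Use a fixed cutoff supported in the interior of $\mathcal C_k^\delta$ to interpolate between $\bar\mu_i$ and the constant $\mathbf 1_{i=k}$ near $\mathcal C_k$. By Lemma 6 and interior Schauder estimates at scale $\beta$, the resulting $F$ satisfies $\|F-\bar\mu_i\|_\infty+\|LF\|_{C^2}\le e^{-c/\beta}$.

Let $P_t$ be the semigroup of $dY=\nabla V(Y)dt+\sqrt\beta\,dB$. For $t\le1$, the derivatives of $Y_t$ with respect to its starting point are bounded by deterministic constants. In particular, $P_t$ is bounded on $C^2$. The Bismut–Elworthy–Li formula [13] states that
$$\nabla P_th=\frac1{t\sqrt\beta}\,\mathbb E\Big[h(Y_t)\int_0^t(DY_r)^TdB_r\Big].$$
It gives $|\nabla P_tF|\le C/\sqrt\beta$ for $t=1/2$ and $t=1$. Differentiating it with $t=1/2$ and $h=P_{1/2}F$ gives $|\nabla^2P_1F|\le C/\beta$.

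Since $F=P_1F-\int_0^1P_tLF\,dt$, the same two bounds hold for $F$. Finally, $\nabla V\cdot\nabla F=LF-\frac\beta2\Delta F$. ∎

Near a saddle, the following Gaussian profile is classical [6]. We need it along the whole stable manifold.

**Lemma 12.** *In the setting of Theorem 3, $N_0$ and $s$ can be chosen so that $|\bar\mu_i-\Phi(s/\sqrt\beta)|\le C\sqrt\beta\,\ell$ on $N_0$.*

*Proof.* Take the coordinates $(y_+,y_-)\in\mathbb R\times\mathbb R^{d-1}$ of Lemma 5 at the pass. On a small box $N=\{|y_+|\le r_1,\ |y_-|\le r_2\}$,
$$\nabla V\cdot\nabla y_+=m\,y_+,\qquad\nabla V\cdot\nabla|y_-|^2\le-c|y_-|^2,$$
where $m\ge c$ is smooth. If $r_2$ is small enough, the faces $y_+=r_1$ and $y_+=-r_1$ lie in the basins of $\mathcal C_i$ and $\mathcal C_j$ respectively.

These properties persist if we pull back the box and its coordinates by the gradient flow $\phi_t$ for a fixed time. We may therefore assume that $x$ lies in $\Sigma=\{y_+=0\}$ and in the interior of $N_0=N\cap U\cap\{|y_-|\le r_2/2\}$.

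On $\Sigma$, define
$$\varpi(y)=\int_0^\infty|\nabla y_+|^2(\phi_ty)\,\exp\Big(-2\int_0^tm(\phi_ry)\,dr\Big)dt .$$
This function is positive. It is smooth because the flow on $\Sigma$ converges to a hyperbolic sink and so has bounded derivatives. It satisfies $\nabla V\cdot\nabla\varpi=2m\varpi-|\nabla y_+|^2$ on $\Sigma$.

Extend $\varpi$ independently of $y_+$ and put $s=y_+/\sqrt\varpi$. Then $\nabla V\cdot\nabla s=\frac12s|\nabla s|^2+O(s^2)$, and therefore
$$L\,\Phi(s/\sqrt\beta)=\beta^{-1/2}\,\Phi'(s/\sqrt\beta)\;O(s^2+\beta)=O(\sqrt\beta). \tag{13}$$

The function $q=y_+^2$ satisfies (7) on $N$. By (8) and Dynkin's formula, the mean exit time from $N$ is $O(\ell)$. Moreover $L(|y_-|^2-r_2^2/4)_+^3\le C\beta$. So a path started in $N_0$ exits through $\{|y_-|=r_2\}$ with probability $O(\beta\ell)$.

From the other two faces, the gradient flow enters the interior of the corresponding core in bounded time. By the inequalities of Gronwall and Doob, the diffusion follows it with probability $1-O(\beta)$. Thus $\bar\mu_i-\Phi(s/\sqrt\beta)=O(\beta)$ on these faces. Dynkin's formula and (13) finish the proof. ∎

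### 6.7 Proof of Theorems 2 and 3

Here $2\beta\le\eta\le2$.

**Upper bound.** We must show that $S\le C(\eta^2/\sqrt\beta+\eta\ell)$. This is trivial unless $\eta\le\beta^{1/4}$, which we now assume. By Lemma 6, it suffices to consider $x\in U$ outside the sets $\mathcal C_k^\delta$. With $p$ as in Section 6.3, put
$$T=\frac1\beta\int(p+\beta),\qquad I=\int\frac{|\nabla p|^2}{p+\beta},\qquad Q(h)=\int(p+\beta)|\nabla h|^2 .$$
In (9), write $\sigma=1+(\sigma-1)$ and integrate the first part by parts. For every smooth $h$, this gives
$$\Big|\int h\,d\omega-\int h\rho-\frac2\beta\int p\,Lh\Big|\le C\eta\Big(T\,\|\nabla V\cdot\nabla h\|_\infty+\sqrt{I\,Q(h)}\Big). \tag{14}$$

*Step 1: an entropy estimate.* Taking $\log(1+p/\beta)$ as the test function in (9) gives
$$\int\sigma\frac{|\nabla p|^2}{p+\beta}=\int\rho\log(1+p/\beta)+\int\frac{p\,b\cdot\nabla p}{p+\beta}+\int(\sigma-1)\frac{p\,b\cdot\nabla p}{p+\beta}.$$
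We bound the three terms on the right.

- By Jensen's inequality, the first is at most $\log(1+\|\rho\|_\infty T)\le C\ell+T$.
- The second equals $-\int\big(p-\beta\log(1+p/\beta)\big)\operatorname{div}b$, which is at most $CT$.
- By Cauchy–Schwarz and Lemma 7, the third is at most $C\eta\sqrt{I/\beta}$.

Hence
$$I\le C(\ell+T+\eta^2/\beta). \tag{15}$$

*Step 2: the exit time.* Apply (14) to the function $H$ of Lemma 5, for which $Q(H)\le CT$. We get
$$T\le C\ell+C\eta(\ell T+\sqrt{IT}).$$
Since $\eta\ell\to0$, this implies $T\le C(\ell+\eta^2I)$. Combining with (15) and $\eta^4\le\beta$, we obtain
$$T\le C\ell,\qquad I\le C(\ell+\eta^2/\beta). \tag{16}$$
In particular, $\eta T$ and $\eta^2I$ are bounded.

*Step 3: the memberships.* Let $F$ be as in Lemma 11. Apply (14) to $F^2$, using $L(F^2)=\beta|\nabla F|^2+2F\,LF$ and $\beta\int|\nabla F|^2\le C$. By (16), this gives $Q(F)\le C+C\sqrt{Q(F)}$, so $Q(F)\le C$. Now apply (14) to $F$ itself:
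$$\Big|\int F\,d\omega-\int F\rho\Big|\le Ce^{-c/\beta}\,T+C\eta(T+\sqrt I)\le C\Big(\eta\ell+\frac{\eta^2}{\sqrt\beta}\Big).$$
By (10) and Lemma 6, $\omega(\partial\Lambda)=O(\beta)$ and $\int F\,d\omega=\mu_i^g(x)+O(\beta)$. By Lemmas 6 and 11, $\int F\rho=\mu_i^f(x)+O(\beta)$. Since $\beta\le\eta$, the upper bound follows.

**Theorem 3.** Combine this upper bound with Lemmas 6 and 12. For $\beta=\varepsilon^{2/3}$ the total error is $O(\sqrt\beta\,\ell)$, which is less than $\Phi(s/\sqrt\beta)-1/2$ when $s\ge C\beta\ell$. The case $s<0$ is symmetric.

**Lower bound.** Since $d\ge2$, the stable manifold of the pass contains a non-critical point $x$ in the interior of $U$. Let $s$ be given by Lemma 12. Then $s(x)=0$ and $\nabla s(x)\perp\nabla V(x)$. Choose a smooth vector field supported near $x$, tangent to the level sets of $V$, and equal to $\nabla s(x)$ at $x$. Let $\Psi_t$ be its flow.

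Since $a\circ\Psi_t=a$, a change of variables in the Dirichlet energy gives
$$u_i^1\circ\Psi_t=u_i^{A_t},\qquad A_t=\det(D\Psi_t)\,(D\Psi_t^TD\Psi_t)^{-1}=\mathrm{Id}+O(t).$$
Take $t=c_1\eta^2$, with $c_1$ small enough that $A_t$ takes its values in $\mathcal A_\eta$. Lemmas 6 and 8 then give, for $y\in U\cap\Omega$,
$$S\ge u_i^1(\Psi_ty)-u_i^1(y)-2e^{-c/\beta}. \tag{17}$$

Let $k=\lceil\sqrt\beta/t\rceil$. For small $c_1$ we have $s(\Psi_{kt}x)\ge c\sqrt\beta$, so Lemma 12 gives $u_i^1(\Psi_{kt}x)-u_i^1(x)\ge c$. Averaging (17) over $y=x,\Psi_tx,\dots,\Psi_{(k-1)t}x$ yields
$$S\ge c/k-2e^{-c/\beta}\ge c'\min(1,\eta^2/\sqrt\beta).$$
The last assertion of Theorem 2 follows from the two bounds, because $S$ is nondecreasing in $\varepsilon$. ∎

### 6.8 Proof of Theorem 4

Consider the conductances $c_e^{1-t}(c'_e)^t$ for $t\in[0,1]$, and suppress $t$ from the notation. Let $h$ be the harmonic function equal on the $i$-th core to a fixed sign $\pm1$, chosen as that of $\mu_i'(x)-\mu_i(x)$. The quantity to be bounded is the increment of $h(x)$ between $t=0$ and $t=1$.

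Let $G$ be the potential of a unit current from $x$ to the grounded cores, so that $G(x)=R$. For an edge $e=yz$, write $\nabla_eG=G(y)-G(z)$ and $G_e=G(y)+G(z)$. Differentiating the equation for $h$ and pairing it with $G$ gives
$$\dot h(x)=-\sum_e\dot c_e\,\nabla_eG\,\nabla_eh .$$
By Cauchy–Schwarz, with sums over the edges where $G_e>0$,
$$\dot h(x)^2\le\eta^2\Big(\sum_ec_e\frac{(\nabla_eG)^2}{G_e}\Big)\Big(\sum_ec_eG_e(\nabla_eh)^2\Big).$$

Since $h$ is harmonic and $h^2=1$ on the cores, the second sum equals
$$\sum_yG(y)\sum_zc_{yz}\big(h(z)^2-h(y)^2\big)=1-h(x)^2\le1 .$$

In the first sum, an edge entering a core contributes its current $\omega_e=c_eG_e$, and these currents add up to $1$. On the remaining edges $G$ is positive at both ends, and
$$\frac{(\nabla_eG)^2}{G_e}\le\frac12\,\nabla_eG\,\nabla_e\log G .$$
Pair the equation for $G$ with $\log G$ on $\{G>0\}$ and use Jensen's inequality:
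$$\sum_{e\text{ remaining}}c_e\nabla_eG\,\nabla_e\log G=\log R+\sum_{e\text{ entering}}\omega_e\log\frac{c_e}{\omega_e}\le\log(Rc_\partial).$$

Thus $\dot h(x)^2\le\eta^2\big(1+\frac12\log(Rc_\partial)\big)$. Along the interpolation, $R$ and $c_\partial$ each grow by a factor of at most $e^\eta$. Integrating over $t$ proves the theorem. ∎

## 7 Conclusion

A positive temperature makes entire basins of attraction stable in the uniform norm, the norm in which persistence-based clustering controls only their upper parts. There are two sharp thresholds: $\beta\gg\varepsilon$ for the clusters, with an exact description at $\beta\asymp\varepsilon$, and $\beta\gg\varepsilon^{4/5}$ for the memberships.

Theorems 1–3 are worst-case statements about the continuum memberships, and they assume that every mode of the true density lies in a core. Theorem 4 holds at any sample size, with the cores kept fixed. We have not determined whether the logarithms in Theorems 2 and 3 are necessary, whether $\varepsilon^{2/3}$ is the best temperature for locating boundaries, or how much lower the thresholds are for random isotropic errors.
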